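# A Short Proof of Strong NP-Hardness for Navigation Channel and Anchorage Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vessels calling at a container port share a navigation channel and a limited number of staging anchorages. Jia, Li, and Xu (2019) showed, by a reduction from 3-Dimensional Matching, that scheduling these two resources jointly is NP-hard in the strong sense. This note proves their theorem by a short, direct reduction from Independent Set. As in their model, the number of anchorages and the travel times are part of the input. The constructed instances have no outgoing vessels and no tidal restrictions, and every travel time is 1 or 2. The proof also yields their two further conclusions: hardness under the triangle inequality and, unless P = NP, the impossibility of approximation with bounded relative error in polynomial time.

**Keywords:** port operations; navigation channels; anchorage areas; computational complexity; independent set

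## 1 Introduction

A vessel bound for a container terminal reaches its berth through a navigation channel. Safety rules allow only one incoming vessel to enter the channel at a time, and low water may close the channel to vessels with deep drafts. A vessel may therefore have to pass through before its berth is ready. It then waits at a *staging anchorage*, which holds one vessel at a time. The traffic operator must choose the channel entry times and the anchorages together, so that the berth plan can be carried out.

Jia, Li, and Xu (2019) model this task as an optimization problem, denoted **P**. Their Theorem 1 states that **P** is NP-hard in the strong sense. According to their Remarks 1 and 2, the proof reduces 3-Dimensional Matching to the question of whether a zero-cost solution exists, using only incoming vessels and travel times that obey the triangle inequality. This note gives a short proof of all these claims.

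The assignment of anchorages is related to interval scheduling. Arkin and Silverberg (1987) prove the hardness of scheduling jobs with fixed start and end times when each job has its own set of eligible machines. Böhmová et al. (2013) and Hermelin et al. (2022) prove hardness when a job's interval depends on its machine, and the latter use machine-dependent lengths to rule out unwanted assignments. Two reductions from Independent Set are closest to the one given here. An exercise of Price (2017) uses a machine for each vertex, a short job for each edge that must run at one of the edge's endpoints, and long jobs that block machines. Reddy (2019, Lemma 5) reduces Independent Set to list coloring of split graphs, which is the form that the anchorage assignment takes below. The encoding of an independent set by long and short stays is thus a known idea. In **P**, however, stays are not fixed in advance, and a vessel may avoid the anchorages by waiting outside the port and then sailing straight to its berth.

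The contribution of this note is twofold. First, it shows that one counting argument removes this freedom. If $n$ vessels arrive at times $1,\dots,n$ and all must enter the channel by time $n$, then each must enter on arrival. The resulting proof needs no auxiliary lemma, no design of tidal windows, and no numerical encoding. Its only outside ingredient is the NP-completeness of Independent Set. Second, the proof shows that hardness persists without tides and with travel times in $\{1,2\}$, restrictions that the original theorem and remarks do not state.

I know of no earlier proof for **P** other than the original one. That proof is in an online appendix that was not available to me, so my comparison with it rests on the authors' description in their main text.

Section 2 defines the problem and states the theorem, and Section 3 concludes. Appendix A contains the proof. Appendix B checks that the notation used here agrees with the original mixed integer linear program (MILP).

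## 2 Problem Definition and Complexity

It suffices to prove hardness for a special case, so only the case of **P** without outgoing vessels is defined here. All times are integers, measured in units of the safety clearance.

*Input parameters:*

- $T$: length of the planning horizon
- $n$, $m$: numbers of incoming vessels and of staging anchorages
- $A_i$, $b(i)$: arrival time and berthing position of vessel $i$
- $B_i$, $\bar B_i$: planned and latest berthing times of vessel $i$, where $B_i\le \bar B_i\le T$
- $[\underline w_{il},\bar w_{il}]$, $l=1,\dots,u_i$: tidal windows of vessel $i$, nested across vessels according to draft
- $\bar\tau$: travel time through the channel
- $\tau_{0,b(i)}$, $\tau'_{0k}$: travel times from the end of the channel to $b(i)$ and to anchorage $k$
- $\tau''_{k,b(i)}$: travel time from anchorage $k$ to $b(i)$
- $C_{1i}>0$, $C_{0i}>0$: unit tardiness cost of vessel $i$, and penalty for not serving it

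*Decision variables:*

- $\Omega\subseteq\{1,\dots,n\}$: set of served vessels
- $t_i\in\{0,\dots,T\}$: time at which vessel $i\in\Omega$ enters the channel
- $k_i\in\{0,\dots,m\}$: anchorage used by vessel $i\in\Omega$, where $k_i=0$ means that it sails directly to its berth
- $g_i$: berthing time of vessel $i\in\Omega$

A served vessel with $k_i\ge1$ occupies its anchorage during the closed interval $[e_i,f_i]$, called its *stay*, where

$$e_i=t_i+\bar\tau+\tau'_{0k_i},\qquad f_i=g_i-\tau''_{k_i,b(i)}.$$

*Formulation:* minimize

$$\sum_{i\in\Omega}C_{1i}(g_i-B_i)+\sum_{i\notin\Omega}C_{0i}$$

subject to the following constraints, for all $i\in\Omega$ and all $j\in\Omega\setminus\{i\}$:

- (C1) $t_i\ge A_i$, and $[t_i,t_i+\bar\tau]$ lies within a tidal window of vessel $i$.
- (C2) $t_i\ne t_j$.
- (C3) $B_i\le g_i\le\bar B_i$.
- (C4) If $k_i=0$, then $g_i=t_i+\bar\tau+\tau_{0,b(i)}$.
- (C5) If $k_i\ge1$, then $e_i\le f_i$.
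- (C6) If $k_i=k_j\ge1$, then $[e_i,f_i]\cap[e_j,f_j]=\emptyset$.

Constraints (C1) and (C2) govern the channel, and (C3) enforces the berth plan. Constraints (C4) and (C5) account for travel inside the port, where waiting is possible only at an anchorage. Constraint (C6) is the anchorage capacity constraint.

For an example, take $T=7$, three anchorages, and five vessels, each with its own berth and the tidal window $[0,7]$. All travel times equal 1, except that $\tau''_{3,b(3)}=\tau''_{1,b(4)}=2$. Table 1 gives the remaining data and a zero-cost solution.

Table 1: An instance and a zero-cost solution.

| Vessel $i$ | $A_i$ | $B_i=\bar B_i$ | $t_i$ | $k_i$ | Stay |
|---|---|---|---|---|---|
| 1 | 1 | 7 | 1 | 1 | $[3,6]$ |
| 2 | 2 | 7 | 2 | 3 | $[4,6]$ |
| 3 | 3 | 6 | 3 | 2 | $[5,5]$ |
| 4 | 4 | 7 | 4 | 2 | $[6,6]$ |
| 5 | 5 | 7 | 5 | 0 | none |

If all five vessels are to be served, vessel 3 needs anchorage 1 or 2, and vessel 4 needs anchorage 2 or 3. The two anchorages held by vessels 1 and 2 must therefore be nonadjacent in the path with edges $\{1,2\}$ and $\{2,3\}$. The same construction for an arbitrary graph gives the following theorem.

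**Theorem 1** *Problem* **P** *is NP-hard in the strong sense. More precisely, deciding whether it has a zero-cost solution is strongly NP-hard even when there are no outgoing vessels, every vessel has the single tidal window $[0,T]$, and every travel time is 1 or 2.*

**Remark 1** *An algorithm with any finite approximation ratio must return a zero-cost solution whenever one exists. Hence, unless P = NP, no such algorithm runs in polynomial time, even on the instances of Theorem 1.*

**Remark 2** *The instances of Theorem 1 obey the triangle inequality, since one leg takes at most 2 time units and two legs take at least 2. Pairs of locations for which the model specifies no travel time, such as two anchorages, may be assigned time 1. The tidal windows are identical and hence nested.*

## 3 Conclusions

This note proves the strong NP-hardness of problem **P** directly from Independent Set. The capacity of the channel fixes every entry time, after which the choice of anchorages encodes an independent set. Tides, outgoing traffic, and differences among vessel priorities play no part.

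The reduction lets the number of anchorages grow with the graph, and its travel times need not be distances in the plane. Ports with a fixed number of anchorages, or with planar Euclidean travel times, would require a separate argument. Neither restriction is part of the original theorem.

## Appendix A: Proof of Theorem 1

The following problem is NP-complete (Garey and Johnson 1979, problem GT20).

*Independent Set:* Given a simple graph $G$ with vertices $1,\dots,m$ and $q$ edges, and an integer $K$ with $1\le K\le m$, does $G$ have $K$ pairwise nonadjacent vertices?

**Construction.** Create one anchorage for each vertex and $n=K+q+1$ incoming vessels, and let $T=n+2$. Vessels $1,\dots,K$ are *selectors*. Vessels $K+1,\dots,n-1$ are *edge vessels*, one for each edge. Vessel $n$ serves only to occupy the channel. Vessel $i$ has its own berth, the tidal window $[0,T]$, and

$$A_i=i,\qquad B_i=\bar B_i=\begin{cases}i+3,&\text{if $i$ is an edge vessel;}\\ n+2,&\text{otherwise.}\end{cases}$$

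All travel times equal 1, except that $\tau''_{k,b(i)}=2$ when $i$ is an edge vessel and $k$ is not an endpoint of its edge. The costs $C_{0i}$ and $C_{1i}$ are any fixed positive integers.

The construction takes polynomial time, and no time parameter exceeds $n+2$. Since $B_i=\bar B_i$, a feasible solution has zero cost exactly when it serves every vessel. It therefore suffices to show that all vessels can be served if and only if $G$ has an independent set of size $K$.

**Suppose that $S$ is an independent set of size $K$.** Set $t_i=i$ and $g_i=B_i$ for all $i$, so that (C1)–(C3) hold. Send vessel $n$ directly to its berth, which satisfies (C4). Send the selectors to distinct anchorages in $S$, so that selector $i$ has the stay $[i+2,n+1]$. Send each edge vessel $i$ to an endpoint of its edge outside $S$, so that it has the stay $[i+2,i+2]$. All these stays are nonempty, which gives (C5). Only edge vessels can share an anchorage, and their stays are distinct single points, which gives (C6).

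**Suppose that all vessels are served.** Every vessel berths by time $n+2$ and needs at least two time units from channel entry to berth. Hence $i\le t_i\le n$ for all $i$. The entry times are distinct, so $t_n=n$, then $t_{n-1}=n-1$, and so on. Thus $t_i=i$ for all $i$.

A vessel $i<n$ sailing directly would berth at time $i+2<B_i$. It must therefore use an anchorage, which it reaches at time $e_i=i+2$.

Selector $i$ has the stay $[i+2,n+1]$, which contains the nonempty interval $[K+2,n+1]$. By (C6), the selectors hold $K$ distinct anchorages throughout this interval. Let $S$ be the set of these anchorages.

For an edge vessel $i$, constraint (C5) reads $i+2\le i+3-\tau''_{k_i,b(i)}$. Hence $\tau''_{k_i,b(i)}=1$, so $k_i$ is an endpoint of its edge. The vessel is there at time $i+2\in[K+2,n+1]$, so $k_i\notin S$ by (C6). Every edge thus has an endpoint outside $S$, and $S$ is an independent set of size $K$. ∎

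## Appendix B: Agreement with the Original MILP

Constraint numbers without the letter C refer to the MILP in Section 2 of Jia, Li, and Xu (2019), with $n_1=n$, $n_2=0$, and large constant $M\ge T+1$.

Given a feasible MILP solution, let $\Omega=\{i:U_i=0\}$. For $i\in\Omega$, constraints (4) and (7) give unique $t_i$ and $k_i$ with $x_{it_i}=y_{ik_i}=1$. Then (5) and (6) give (C1), (2) gives (C2), and (16) gives (C3). Constraints (8), (9), and (12) give (C4) and (C5). If $k_i\ge1$, then (14) and (15) require $z_{ik_it}=1$ for at least $f_i-e_i+1$ integers $t$, all in $[e_i,f_i]$. As $e_i$ is an integer, so is $f_i$, and $z_{ik_it}=1$ for every integer $t\in[e_i,f_i]$. Hence (13) gives (C6). By (17) and (24), the resulting schedule costs at most the MILP objective value.

Conversely, take a schedule satisfying (C1)–(C6). For $i\in\Omega$, keep $g_i$, and set $x_{it_i}=y_{ik_i}=1$ and $L_{1i}=g_i-B_i$. If $k_i\ge1$, keep $e_i$ and $f_i$, and set $z_{ik_it}=1$ for the integers $t\in[e_i,f_i]$. If $k_i=0$, set $e_i=f_i=t_i+\bar\tau$. For $i\notin\Omega$, set $U_i=1$. With all other variables equal to zero, this is a feasible MILP solution of the same cost.
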